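# On the Moments Needed for Sparse Least Square Regression: A One-Pass $L_1$ Algorithm and a Sharp Statistical Query Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask whether the fourth-moment assumption on the features can be dropped from online least square regression when the optimal parameter is $s$-sparse. We assume a small-ball condition and a gradient with bounded covariance at the optimum. The features have $q\in[2,4]$ bounded moments in every direction, and the noise has tail index $r\ge0$. If $(q-2)(r+2)\ge4$, a one-pass $L_1$ algorithm with linear memory, given the constants in these assumptions, attains squared error $\tilde O(s/n)$ from $n$ samples. If $(q-2)(r+2)<4$, this rate remains statistically attainable. However, when the dimension is a large power of $s$, statistical query algorithms with polynomially many queries miss it by a polynomial factor over a range of sample sizes. A corresponding bound holds for low-degree tests. For $q=r=2$ and $n=s^b$ with $1<b<2$, the best error of such statistical query algorithms is $\sqrt{s/n}$, up to an arbitrarily small power of $s$.**

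## I. Introduction

The $L_1$ penalty [3] is the standard tool for regression with many features, and online methods such as dual averaging [4] apply it without storing the data. General convex analysis gives these methods an excess risk of order $1/\sqrt n$. For the square loss, Bach and Moulines [2] obtained the order $1/n$, and Flammarion and Bach [5] obtained this order for the squared Mahalanobis error of regularized problems. Both results bound the covariance of the gradient at the optimum, and both assume fourth moments of the features.

Zhang and Sun [1] proposed to keep the first assumption and to replace the second by a second-moment bound. They stated a rate of $O(\ln n/\sqrt n)$ for $L_1$-regularized regression. Their work raises a basic question. Is the slower rate the real price of giving up fourth moments?

Later work on sparse regression with heavy tails is of two kinds. Median-of-means procedures [14], [15], [16] reach the squared error $s\ln d/n$ in dimension $d$ under very weak assumptions, but no polynomial-time implementation is known in that generality. Robust gradient methods [8], [9], [10] are fast, but they require either fourth moments or a larger sample.

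In this paper we locate the boundary between the two. Let the features have $q$ moments and let the noise have tail index $r$, where $r=0$ means no tail assumption. Under a small-ball condition, and in the statistical query model, the fast rate is efficiently attainable at all sample sizes if and only if

$$(q-2)(r+2)\ge 4. \tag{1}$$

Thus four moments are necessary and sufficient under the noise condition of [1], [2] alone. Three moments are necessary and sufficient if the noise also has bounded variance. With two moments on both the features and the noise, the $1/\sqrt n$ rate is the correct one in this model for $s\ll n\ll s^2$. The obstruction arises only when sparsity must be exploited: the same one-pass algorithm attains $\tilde O(d/n)$ with two feature moments and $r=0$.

Section II states the assumptions, the algorithm and the results. Section III compares them with earlier work. All proofs are in the Appendix.

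## II. The Algorithm

We observe independent copies of $(x,y)\in\mathbb R^d\times\mathbb R$. Write $\varepsilon=y-\langle\theta^*,x\rangle$ and $\xi=\varepsilon x$, and let $\|\cdot\|$ be the Euclidean norm. Fix $q\in[2,4]$, $r\in[0,\infty)$, $\sigma>0$, $\kappa,\beta\in(0,1]$ and $1\le s\le d$. We make the following assumptions, for every unit vector $v$.

(a) $\theta^*$ has at most $s$ nonzero entries, $\mathbb E\xi=0$, and $\mathbb E\langle v,\xi\rangle^2\le\sigma^2$.

(b) $\mathbb E|\langle v,x\rangle|^q\le1$.

(c) $\mathbb P(|\langle v,x\rangle|\ge\kappa)\ge\beta$.

(d) $\mathbb P(|\varepsilon|>t\sigma)\le t^{-r}$ for all $t\ge1$.

By (a), $\theta^*$ is the least square parameter. The noise may depend on $x$. Assumption (c) is the small-ball condition [13]. Some such condition is needed, since otherwise $x$ could vanish on the whole sample. Assumption (d) is empty when $r=0$.

Put $\mu=\beta\kappa^2/2$. Then $2\mu I\preceq\mathbb E xx^\top\preceq I$, so $\|\theta-\theta^*\|^2$ and the excess risk agree up to constants. Unless stated otherwise, $C$ and the constants in $\lesssim$ depend only on $q,r,\kappa,\beta$. The notation $\tilde O$ also hides logarithms.

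### A. A filtered proximal gradient algorithm

Without fourth moments, the stochastic gradient $(\langle\theta,x\rangle-y)x$ can have infinite variance away from $\theta^*$. We control it in two ways. Rejecting a whole sample keeps the Hessian positive semidefinite, so it costs little. Clipping single coordinates does not, so we clip only at a high level. The rejection rule adapts to the coordinates that have fluctuated most.

Let $\rho_0\ge\|\theta^*\|$ be positive and let $\alpha\in(0,1)$. Stage $k\ge0$ uses $\rho=\rho_k=(1-\mu/4)^k\rho_0$ and

$$\lambda=\frac{\mu\rho}{12\sqrt s},\qquad \pi=\frac{\mu^2\rho^2}{64(\rho^2+\sigma^2)},\qquad \Lambda=\frac{12\rho}{\pi},\qquad \delta=\max\Big\{2\sigma\Big(\frac4\pi\Big)^{1/r},\frac{4\rho}{\sqrt\pi}\Big\},$$

$$M=C_0\Big(\frac s\pi+\min\Big\{\Big(\frac{\sqrt s\,\delta}{\rho}\Big)^{\frac q{q-1}},\ s^{\frac q{2q-4}},\ \frac{\sqrt{sd}}{\pi}\Big\}\Big),$$

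$$\ell=\ln\frac{6d(k+1)^2}{\alpha},\qquad \tau=\lambda M,\qquad m=\lceil56M\ell\rceil .$$

Here $C_0$ is a sufficiently large constant. We set $\delta=\infty$ if $r=0$, and $s^{q/(2q-4)}=\infty$ if $q=2$. Let $[\cdot]_\tau$ clip each coordinate to $[-\tau,\tau]$.

**Algorithm 1** The filtered proximal gradient algorithm.

1: Set $\theta_0=0$ and $k=0$.

2: Set $W_j=1$ for $j=1,\dots,d$, and $\hat g=0$.

3: For each of the next $m$ samples $(x,y)$:

- Put $g=(\langle\theta_k,x\rangle-y)x$ and $p_j=1/d+W_j/\sum_iW_i$.
- Put $w=1$ if $|\langle\theta_k,x\rangle-y|\le\delta$ and $\sum_jp_jg_j^2\le\Lambda^2$. Otherwise put $w=0$.
- With $z=w[g]_\tau/(2\tau)$, update $\hat g\leftarrow\hat g+2\tau z/m$ and $W_j\leftarrow W_j(1+z_j^2)$.

4: Set $\theta_{k+1}=\arg\min_\theta\{\frac12\|\theta-\theta_k+\hat g\|^2+\lambda\|\theta\|_1\}$.

5: Increase $k$ by one and return to step 2.

The algorithm stores $O(d)$ numbers and uses $O(d)$ operations per sample. It does not need the total number of samples in advance.

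### B. The Convergence Rate

For a target accuracy $\eta\in(0,1]$, define

$$N(\eta)=\frac s\eta+\min\Big\{\big(s\,\eta^{-(r+2)/r}\big)^{\frac q{2q-2}},\ s^{\frac q{2q-4}},\ \frac{\sqrt{sd}}\eta\Big\}, \tag{2}$$

where the first entry of the minimum is infinite if $r=0$.

We also use the statistical query (SQ) model [17]. An SQ algorithm adaptively submits functions $\phi(x,y)\in[0,1]$. For $p=\mathbb E\phi$, the oracle $\mathrm{VSTAT}(n)$ may return any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$. The parameter $n$ plays the role of the sample size.

**Theorem 2.1:** Assume (a)–(d). With probability at least $1-\alpha$, every iterate of Algorithm 1 has at most $Cs$ nonzero entries and satisfies $\|\theta_k-\theta^*\|\le\rho_k$. On this event, for every $\eta\in(0,1]$, the current iterate has squared error at most $\eta\sigma^2$ once

$$C\,N(\eta)\,K\ln\frac{2dK}{\alpha}$$

samples have been read, where $K=1+\ln(1+\rho_0^2/(\eta\sigma^2))$. An SQ algorithm reaches the same accuracy with $\mathrm{poly}(d,N(\eta),K)$ queries to $\mathrm{VSTAT}(CN(\eta)\ln^2(2N(\eta)))$.

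**Corollary 2.2:**

1. If (1) holds, then $N(\eta)\le2s/\eta$.
2. If $q=r=2$, then $N(\eta)\le2s/\eta^2$.
3. In all cases, including $q=2$ and $r=0$, we have $N(\eta)\le2d/\eta$.

Once $n$ is large enough for the respective bound to be below $\sigma^2$, these give squared errors $\tilde O(\sigma^2s/n)$, $\tilde O(\sigma^2\sqrt{s/n})$ and $\tilde O(\sigma^2d/n)$. The order $s/n$ cannot be improved even for Gaussian data [26]. If computation is ignored, it is attainable for all $q$ and $r$. This is essentially known [15], [16], and we include a short proof.

**Proposition 2.3:** Assume (a) and (c), and let $n\ge Cs\ln(2nd/\alpha)$. There is an estimator such that $\|\hat\theta-\theta^*\|^2\le C\sigma^2s\ln(2nd/\alpha)/n$ with probability at least $1-\alpha$.

### C. The Lower Bound

Suppose that $(q-2)(r+2)<4$. Define

$$\omega_-=\frac{q-2}{2q-r(q-2)},\qquad \omega_+=\frac{3q-4}{2q^2+r(q-2)^2}.$$

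Both denominators are positive. After cross-multiplying and dividing by $q(q-1)$, the inequality $\omega_-<\omega_+$ becomes $r(q-2)<2(4-q)$, which is our hypothesis. The following is the main result.

**Theorem 2.4:** Let $(q-2)(r+2)<4$. Fix $\omega\in(\omega_-,\omega_+]$ and put

$$\Gamma=\frac{q\,(1+(r+2)\omega)}{2q-2}.$$

Then $\Gamma>1+r\omega$. There are $\kappa,\beta,\sigma,c>0$, depending only on $q$ and $r$, with the following property. Fix a sufficiently small $\iota>0$. Let $s$ be even and sufficiently large, and let

$$d\ge s^{C_1},\qquad n\le s^{\Gamma-10\iota},\qquad k=\lfloor s^\iota\rfloor,$$

where $C_1=C_1(q,r,\omega,\iota)$. Then there are distributions $P_S$, indexed by the $s$-subsets $S$ of $\{1,\dots,d\}$, that satisfy (a)–(d) with $\|\theta^*\|\le\sigma$. For uniformly random $S$ they have two properties.

1. For suitable valid answers of $\mathrm{VSTAT}(n)$, any algorithm making $T$ queries achieves $\|\hat\theta-\theta^*\|^2\le c\sigma^2s^{-r\omega}$ with probability at most $(2T+1)d^{-k/2}$.

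2. There are a distribution $Q$ satisfying (a)–(d) with $\theta^*=0$, and a law $\mathbf P'$ within total variation $O(1/s)$ of $\mathbb E_SP_S^{\otimes n}$, such that
$$|\mathbb E_{\mathbf P'}F-\mathbb E_{Q^{\otimes n}}F|\le O(s^{-1/2})\sqrt{\mathrm{Var}_{Q^{\otimes n}}F}.$$
Here $F$ is any sum of functions, each depending on the responses and on at most $k$ columns of the data matrix. This includes all polynomials of degree at most $k$.

If $q=r=2$, the $P_S$ can also be chosen with $\mathbb E[\varepsilon\mid x]=0$ and $\mathbb E[\varepsilon^2\mid x]\le\sigma^2$.

For $r>0$ and $\eta=s^{-r\omega}$, the first entry of the minimum in (2) equals $s^\Gamma$. Hence, for $r>0$, Theorems 2.1 and 2.4 have the same exponent throughout the range of $\omega$. Proposition 2.3 needs only the smaller exponent $1+r\omega$.

For $q=r=2$ we have $\omega\in(0,1/4]$, $\eta=s^{-2\omega}$ and $\Gamma=1+4\omega$. This gives the error $\sigma^2\sqrt{s/n}$ for $n=s^b$, $1<b<2$, up to an arbitrarily small power of $s$.

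**Corollary 2.5:** Fix $q\in[2,4]$, $r\ge0$ and sufficiently small $\kappa,\beta$. Consider the distributions satisfying (a)–(d) with $\|\theta^*\|\le\sigma$. Condition (1) holds if and only if some SQ algorithm achieves squared error $\eta\sigma^2$ with probability at least $2/3$, for all $s,d,\eta$, using $\mathrm{poly}(d,1/\eta)$ queries to $\mathrm{VSTAT}((s/\eta)\,\mathrm{polylog}(d/\eta))$.

Sufficiency follows from Theorem 2.1 and Corollary 2.2. Necessity follows from Theorem 2.4 with $d=\lceil s^{C_1}\rceil$ and $10\iota<\Gamma-1-r\omega$.

## III. Comparisons with related work

Our question comes from Zhang and Sun [1], but our formulation differs from theirs. Their recursion uses the population gradient and residuals evaluated at $\theta^*$, so it cannot be run from samples. Also, their condition $\mathbb E\xi=0$ at the minimizer of the penalized risk forces that minimizer to be zero. We therefore take $\theta^*$ to be the unpenalized parameter and use the penalty to exploit sparsity. We state the moment bounds direction by direction and add (c).

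Multistage online methods for sparse regression appear in [6], [7]. Liu, Li and Caramanis [8] and Merad and Gaïffas [9] obtain the fast rate for heavy-tailed features with four moments. The closest upper bound is that of Zhou et al. [10]. They use coordinatewise median-of-means gradients and allow fewer feature moments at the cost of a larger sample. The entry $s^{q/(2q-4)}$ of (2) comes from that kind of argument, and we do not claim it as new. The other two entries rely on the filter.

Without sparsity, the streaming regression bounds of Tsai et al. [11] and Das et al. [12] assume fourth moments. Corollary 2.2 replaces that assumption by (c), although [12] has a better dependence on the confidence level.

Computational barriers for sparse estimation with contaminated data are known [19], [20]. The idea of cancelling a signal by a rare mixture component comes from [19]. Our distributions have no contamination, and the cancelling samples satisfy $y=\langle\theta^*,x\rangle$ exactly. To our knowledge, the threshold (1) and the matching exponents are new.

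We borrow several other tools. Filtering by multiplicative weights is used in robust mean estimation [24], and decreasing $L_1$ penalties are used in [25]. Dyadic statistical queries follow [18]. The passage to a spread subfamily comes from work on sunflowers [21]. Tests of low coordinate degree are studied in [22], and conditioned low-degree bounds are used in [23].

The lower bounds concern SQ algorithms and low-degree tests, not all polynomial-time algorithms. Except when $q=r=2$, our hard distributions do not have conditionally centered noise. When (1) fails, we do not determine the exact exponent for $r=0$ or for $\omega>\omega_+$.

## Appendix

### A. Proof of Theorem 2.1

Fix a stage, and suppose that $v=\theta_k-\theta^*$ satisfies $\|v\|\le\rho$. Then $g=\langle v,x\rangle x-\xi$. Let $\mathbb E_t$ and $\mathbb P_t$ condition on everything before sample $t$ of the stage. Write $|g|_p^2=\sum_jp_jg_j^2$, and note that $\sum_jp_j=2$.

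*Step 1: rejection is rare.* By (b) and (d), the residual test fails with probability at most
$$\mathbb P(|\varepsilon|>\delta/2)+4\rho^2/\delta^2\le\pi/2.$$
Next, $|g|_p\le|\langle v,x\rangle|\,|x|_p+|\xi|_p$. The first term has mean at most $\sqrt2\rho$, and the second has second moment at most $2\sigma^2$. Hence
$$\mathbb P_t(|g|_p>\Lambda)\le2\sqrt2\rho/\Lambda+8\sigma^2/\Lambda^2\le\pi/2.$$
So $\mathbb P_t(w=0)\le\pi$. The same decomposition gives
$$\mathbb E_t[w|g|_p^2]\le\mathbb E_t\min\{|g|_p,\Lambda\}^2\le4\sigma^2+2\sqrt2\Lambda\rho\le4\Lambda\rho. \tag{3}$$

*Step 2: the filtered gradient contracts.* Since $\mathbb E\xi=0$,
$$G:=\frac1m\sum_t\mathbb E_t[wg]=Av+b,$$
where $A$ and $b$ are the averages of $\mathbb E_t[wxx^\top]$ and $\mathbb E_t[(1-w)\xi]$. Assumptions (b) and (c), with $\pi\le\beta/2$, give $\mu I\preceq A\preceq I$. By (a) and the Cauchy–Schwarz inequality, $\|b\|\le\sigma\sqrt\pi\le\mu\rho/8$. Therefore
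$$\|v-G\|\le(1-3\mu/8)\rho. \tag{4}$$

*Step 3: clipping has small bias.* We have
$$w|g_j|\le|\xi_j|+\min\{\delta,|\langle v,x\rangle|\}\,|x_j|.$$
For $Z\ge0$ and $a\ge1$, we have $\mathbb E(Z-t)_+\le t^{1-a}\mathbb EZ^a$. Also $\mathbb E|\langle v,x\rangle x_j|^{q/2}\le\rho^{q/2}$. Thus
$$\mathbb E_t[w(|g_j|-\tau)_+]\le\frac{2\sigma^2}\tau+\min\Big\{\delta^q\Big(\frac2\tau\Big)^{q-1},\ \rho^{q/2}\Big(\frac2\tau\Big)^{q/2-1}\Big\}.$$
If one of the first two entries attains the minimum in $M$, the right side is at most $\lambda/4$ for large $C_0$. If the third entry attains it, then $\tau\ge\sqrt d\Lambda$. In that case no accepted gradient is clipped, because $p_j\ge1/d$.

*Step 4: fluctuations are small.* For large $C_0$ we have $M\ge57\Lambda\rho/\lambda^2$, and hence $m\Lambda\rho/\tau^2\le\ell$. By (3), each sample multiplies $\sum_jW_j$ by a factor with conditional mean at most $1+\Lambda\rho/\tau^2$. The final sum therefore has mean at most $de^\ell$.

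By Markov's inequality, with probability at least $1-e^{-\ell}$ every final $W_j$ is at most $e^{3\ell}$. Since $\ln(1+u)\ge u/2$ on $[0,1]$, this implies $\sum_tz_{t,j}^2\le6\ell$ for all $j$.

For $|z|\le1/2$ we have $e^{z-z^2}\le1+z$. So the process
$$\exp\sum_t\big(\pm(z_{t,j}-\mathbb E_tz_{t,j})-z_{t,j}^2\big)$$
is a supermartingale for either sign. With total failure probability at most $(2d+1)e^{-\ell}$, we obtain
$$\Big|\sum_t(z_{t,j}-\mathbb E_tz_{t,j})\Big|\le7\ell\quad\text{for all }j. \tag{5}$$
Together with Step 3, this gives $\|\hat g-G\|_\infty\le14\tau\ell/m+\lambda/4\le\lambda/2$.

*Step 5: the $L_1$ step.* Put $f=v-G$. Step 4 of the algorithm is soft thresholding at level $\lambda$. Off the support of $\theta^*$, it gives $|\theta_{k+1,j}|\le(|f_j|-\lambda/2)_+$. On the support, it gives $|\theta_{k+1,j}-\theta_j^*|\le|f_j|+3\lambda/2$. By (4),
$$\|\theta_{k+1}-\theta^*\|\le\|f\|+\tfrac32\lambda\sqrt s\le(1-\mu/4)\rho .$$
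Moreover, $\theta_{k+1}$ has at most $s+4\rho^2/\lambda^2\le Cs$ nonzero entries. The failure probabilities of all stages sum to less than $\alpha$, so induction proves the first claim.

At most $CK$ stages have $\rho^2>\eta\sigma^2$. In each of them $1/\pi\lesssim1/\eta$, and $\delta/\rho\lesssim\eta^{-(r+2)/(2r)}$ if $r>0$. Hence $M\lesssim N(\eta)$, which gives the sample bound.

*Step 6: statistical queries.* Take $\alpha=1/2$ and use $\mathrm{VSTAT}(n')$ with $n'=CM\ln^2M$. In each of the $m$ rounds, replace $z_j^2$ and $z_j$ by estimates of their means. Write $V_{t,j}=\mathbb E_tz_{t,j}^2$.

One query, with its answer projected onto $[0,1]$, estimates $V_{t,j}$ within $V_{t,j}/2+1/n'$. By (3), $\ln\sum_jW_j$ then grows by at most $\frac32\Lambda\rho/\tau^2+1/n'$ per round. It follows that $\ln W_j\le3\ell$ and $\sum_tV_{t,j}\le13\ell$.

To estimate $\mathbb E_tz_j$, query $2^i|z_j|\mathbf 1\{2^{-i-1}<\pm z_j\le2^{-i}\}$ for $0\le i\le\log_2n'$. This query has mean at most $4^{i+1}V_{t,j}$. The rescaled answers therefore give $\mathbb E_tz_j$ within $O(\ln n')(\sqrt{V_{t,j}/n'}+1/n')$. By the Cauchy–Schwarz inequality, these errors sum to at most $7\ell$ when $C$ is large. This replaces (5), and the rest of the proof is unchanged. ∎

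### B. Proof of Corollary 2.2

Parts 2 and 3, and part 1 for $q=4$, can be read from (2). In the remaining case of part 1 we have $2<q<4$ and $r>0$. Take the geometric mean of the first two entries of the minimum, with weights $(4-q)(q-1)/q$ and $(q-2)^2/q$. It equals
$$s\,\eta^{-(4-q)(r+2)/(2r)}.$$
The exponent of $1/\eta$ is at most one exactly when (1) holds. ∎

### C. Proof of Proposition 2.3

Split the data into an odd number $K'\asymp s\ln(2nd/\alpha)$ of blocks of size $b=\lfloor n/K'\rfloor\ge32/\beta$. Put $t=\sigma\sqrt{8/b}$. Call a block good for a unit vector $v$ if two conditions hold:

- its average of $\langle v,\xi\rangle$ lies in $[-t,t]$;
- at least $\beta b/2$ of its samples have $|\langle v,x\rangle|\ge\kappa$.

By Chebyshev's inequality, a block is good with probability at least $3/4$.

On $2K'$ blocks, goodness is determined by the signs of at most $8n$ affine functions of $v$. The $2s$-sparse vectors thus produce at most $(Cnd)^{2s}$ patterns. The Vapnik–Chervonenkis inequality bounds the probability of a uniform deviation above $1/5$ by $4(Cnd)^{2s}e^{-K'/200}\le\alpha$. Outside this event, every $2s$-sparse unit vector has a majority of good blocks.

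Let $T(\theta)$ be the supremum, over these $v$, of the median block average of $(\langle\theta,x\rangle-y)\langle v,x\rangle$. Then $T(\theta^*)\le t$. For $s$-sparse $\theta$, taking $v$ parallel to $\theta-\theta^*$ gives $T(\theta)\ge\mu\|\theta-\theta^*\|-t$. So any $s$-sparse $\hat\theta$ with $T(\hat\theta)\le t$ has error at most $2t/\mu$. ∎

### D. Proof of Theorem 2.4

The symbols $\rho$ and $m$ are redefined in this proof. Put
$$\gamma=\Gamma-1-r\omega,\qquad\psi=q\omega+(q/2-1)r\omega.$$
Then
$$(q-1)\gamma=q\omega-(q/2-1)(1+r\omega). \tag{6}$$
The condition $\omega>\omega_-$ is equivalent to $\gamma>0$, and $\omega\le\omega_+$ is equivalent to $\psi+\gamma\le1$. Also $\psi\ge\max\{2\omega,\gamma\}$, so $\gamma\le1/2$. We take $\iota<\gamma/10$.

*Step 1: the construction.* Set $e_0=1$ and
$$\rho^2=\tfrac12s^{-r\omega},\qquad B=s^{r\omega/2-\omega},\qquad m=\lceil s^\psi\rceil,\qquad h=\lceil s^{\psi-\gamma}\rceil,$$
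$$Y=\rho B+\frac{e_0(1-\rho^2)(m+1)}{\rho Bm},\qquad a=\frac1h\Big(m+\frac Y{\rho B}\Big).$$
Then $\rho B\asymp s^{-\omega}$, $Y\asymp s^\omega$ and $a\asymp s^\gamma$. Let $\nu$ be the symmetric law on $\{0,\pm1,\pm a\}$ with
$$\nu(1)=\frac m{(m+1)s},\qquad\nu(a)=\frac1{sa^2}.$$

Let $u=\mathbf 1_S/\sqrt s$ and $\theta^*=\rho u$. With probability $1-\rho^2$, a sample of $P_S$ is *blank*: $y=0$ and $x$ is uniform on $\{\pm1\}^d$. Otherwise, draw a uniform sign $\zeta$ and set
$$y=\zeta Y,\qquad x=\zeta B\sqrt s\,b.$$
Off $S$, the entries of $b$ are independent with law $\nu$. Independently of these, $b_S$ is drawn in one of two ways.

- *Noisy*, with probability $m/(m+1)$: one uniformly placed entry equals $1$.
- *Exact*, with probability $1/(m+1)$: $m$ entries equal $-1$ and $h$ other entries equal $a$, at uniformly random positions.

All remaining entries of $b_S$ are zero. A noisy sample has $\langle u,x\rangle=\zeta B$ and $\varepsilon=\zeta(Y-\rho B)$. An exact sample has $\langle u,x\rangle=\zeta Y/\rho$ and $\varepsilon=0$.

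The construction is designed so that, for $j\in S$,
$$\mathbb P(b_j=1)=\mathbb P(b_j=-1)=\nu(1). \tag{7}$$
A single coordinate therefore reveals the signal only through the rare value $a$. On $S$ this value occurs only in samples with zero residual, so its size is limited only by (b).

*Step 2: the assumptions.* Off $S$, symmetry gives $\mathbb E\xi_j=0$. On $S$, the means $\mathbb E\xi_j$ are equal, and the choice of $Y$ gives
$$\mathbb E\langle u,\xi\rangle=-(1-\rho^2)\rho e_0+\rho^2\frac m{m+1}B(Y-\rho B)=0. \tag{8}$$
Hence $\mathbb E\xi=0$.

Let $v$ be a unit vector. Blank samples contribute at most $3\rho^2$ to $\mathbb E\langle v,\xi\rangle^2$. Noisy samples contribute at most $5\rho^2B^2(Y-\rho B)^2\lesssim1$. For $r>0$, we also have $\mathbb E|\varepsilon|^r\lesssim1+\rho^2Y^r\lesssim1$. The Paley–Zygmund inequality on blank samples gives (c).

For (b), Khintchine's inequality handles the blank samples. For the others we use Rosenthal's inequality for independent centered variables,
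$$\mathbb E\Big|\sum Z_i\Big|^q\lesssim\Big(\sum\mathbb EZ_i^2\Big)^{q/2}+\sum\mathbb E|Z_i|^q.$$
By Hoeffding's convex comparison [27], the bound for sampling with replacement also holds without replacement. The contributions to $\mathbb E|\langle v,b\rangle|^q$ are as follows.

- The coordinates off $S$ contribute $O(s^{-q/2}+a^{q-2}/s)$.
- The entry on $S$ of a noisy sample contributes at most $1/s$.
- The centered part of $b_S$ in an exact sample contributes $O(m^{-1}(m/s+a^qh/s))$.

Each is $O(a^{q-1}/s)$, and (6) gives
$$\rho^2(B\sqrt s)^q\,a^{q-1}/s\asymp1.$$
It remains to count the mean of an exact sample given $\zeta$, which is $\zeta(Y/\rho)u$. By the definition of $\psi$, it contributes $O(\rho^2m^{-1}(Y/\rho)^q)=O(1)$. Thus $\mathbb E|\langle v,x\rangle|^q\lesssim1$.

Dividing $x$ by a constant, multiplying $\theta^*$ by the same constant, and choosing $\sigma$ large gives (a)–(d) and $\|\theta^*\|\le\sigma$. We suppress this rescaling below.

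Encode a sample as $(t,X)$. A blank sample has $t=0$ and $X=x$. Any other sample has $t=\zeta$ and $X=b$. Under $Q$, let $t$ have the same law, and let all $d$ coordinates be drawn like those off $S$. The estimates above show that $Q$ satisfies (a)–(d) with $\theta^*=0$. Given $t$, every atom of a coordinate has $Q$-probability at least $1/D$, where $D=s^3$.

*Step 3: few coordinates carry little information.* For $A\subset S$ with $|A|\le k$, let $L_A$ be the likelihood ratio of $(t,X_A)$ under $P_S$ against $Q$. It is the same for all $S\supset A$. We claim that
$$\mathbb E_{P_S}L_A^\iota\le1+O(s^{8\iota-\Gamma})\le1+s^{-\iota}/n. \tag{9}$$

For blank samples $L_A=1$, so condition on $t\ne0$. Let $R$ count the nonzero entries of $b_A$. Let $\mathcal I$ be the event that $R\ge2$ or that some entry of $b_A$ has magnitude $a$. We always have $L_A\le2D^R$. By (7), we have $L_A\le2$ off $\mathcal I$.

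Under $P_S$, the event $\mathcal I$ requires an exact sample. In such a sample, any $i$ given coordinates are all nonzero with probability at most $(2m/s)^i$. Since $kD^\iota\le s^{4\iota}$ and $m/s\lesssim s^{-\gamma}$,
$$\mathbb E_{P_S}[D^{\iota R};\mathcal I]\le\frac1m\Big(\frac{khD^\iota}s+\sum_{i\ge2}\Big(\frac{2kmD^\iota}s\Big)^i\Big)\lesssim s^{8\iota-1-\gamma}.$$
The same count without the factors $D^\iota$ gives $P_S(\mathcal I)\lesssim k^2s^{-1-\gamma}$. Also
$$Q(\mathcal I)\le2k/(sa^2)+(4k/s)^2\lesssim k^2s^{-1-\gamma}.$$

Under either law, the pattern whose only nonzero entry is $b_j=\pm1$ has probability $\nu(1)-\mathbb P(b_j=\pm1,\mathcal I)$. Hence the total variation distance $\Delta$ between the two laws of $b_A$ satisfies
$$\Delta\le(k+1)(P_S(\mathcal I)+Q(\mathcal I)).$$
Off $\mathcal I$, the contribution to $\mathbb E_{P_S}(L_A^\iota-1)$ is at most $2\mathbb E_Q(L_A-1)_+=2\Delta$. Multiplying these bounds by $\mathbb P(t\ne0)=\rho^2$ proves (9).

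*Step 4: statistical queries.* Fix a query $\phi$, and put $p=\mathbb E_Q\phi$ and $p_S=\mathbb E_{P_S}\phi$. Replacing $\phi$ by $1-\phi$ if necessary, assume $p\le1/2$. Suppose $p$ is not a valid answer under $P_S$. Since $p(1-p)\le p_S(1-p_S)+|p_S-p|$, it follows that
$$|p_S-p|>\max\{1/n,\sqrt{p/(4n)}\}. \tag{10}$$

Let $\mathcal B$ be the family of sets satisfying (10) with a fixed sign of $p_S-p$. We show that $\mathcal B$ contains at most a fraction $d^{-k/2}$ of all $s$-sets. Suppose it contains more. Choose $A$ to maximize
$$(\sqrt d/s)^{|A|}\,\mathbb P_{S\in\mathcal B}(A\subset S).$$
The maximum is at least $1$ and at most $d^{(k-|A|)/2}$, so $|A|\le k$. Now let $S$ be uniform among the members of $\mathcal B$ that contain $A$. By maximality, every $U$ disjoint from $A$ satisfies
$$\mathbb P(U\subset S)\le(s/\sqrt d)^{|U|}. \tag{11}$$

Let $\bar P$ be the resulting mixture of the $P_S$. Let $P^A$ draw $(t,X_A)$ as under $P_S$, and the other coordinates as under $Q$ given $t$.

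Consider the inner product in $L^2(P^A)$ of the densities of $P_S$ and $P_{S'}$. Integrating out the coordinates outside $S\cap S'$ leaves two conditional densities on $(S\cap S')\setminus A$. One of them is at most $D^{|(S\cap S')\setminus A|}$, and the other integrates to one. By (11),
$$1+\chi^2(\bar P\|P^A)\le\mathbb E_{S,S'}D^{|(S\cap S')\setminus A|}\le(1+Ds/\sqrt d)^s.$$
For large $C_1$ this gives $\chi^2(\bar P\|P^A)\le1/(256n)$. By Jensen's inequality and (9),
$$\mathrm{KL}(P^A\|Q)\le\iota^{-1}\ln\mathbb E_{P_S}L_A^\iota\le1/(256n).$$

Both divergences dominate the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2$. So the Hellinger distance from $\bar P$ to $Q$ is at most $1/(8\sqrt n)$. The same bound then holds for $|\sqrt{\mathbb E_{\bar P}\phi}-\sqrt p|$, whence
$$|\mathbb E_{\bar P}\phi-p|\le\tfrac14\sqrt{p/n}+\tfrac1{64n}.$$
This contradicts the average of (10) over the mixture.

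Now fix the algorithm's random bits, and let the oracle answer $\mathbb E_Q\phi$ whenever this is valid. For all but a fraction $2Td^{-k/2}$ of the sets $S$, the algorithm returns one and the same $\hat\theta$. If $\hat\theta$ is within $\rho/2$ of the parameters of both $S$ and $S'$, then $|S\cap S'|\ge s/2\ge k$. So $\hat\theta$ is this accurate for at most a fraction $(s^2/d)^k\le d^{-k/2}$ of the sets. This proves part 1.

*Step 5: low-degree tests.* Let $\mathbf L_A$ be the product of $L_A$ over the $n$ samples, and let $\mathbf L_S$ be the full likelihood ratio. By (9), $\mathbb E_{P_S^{\otimes n}}\mathbf L_A^\iota\le e$. Let $\mathcal E_S$ be the event that $\mathbf L_A\le s^{2|A|/\iota}$ for all $A\subset S$ with $1\le|A|\le k$. Markov's inequality gives
$$P_S^{\otimes n}(\mathcal E_S^c)\le e\sum_{j\ge1}s^{-j}=O(1/s).$$
Let $\mathbf P'$ have density proportional to $G=\mathbb E_S[\mathbf L_S\mathbf 1_{\mathcal E_S}]$ with respect to $Q^{\otimes n}$. It satisfies the stated total variation bound.

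Under $Q^{\otimes n}$, the columns are independent given the labels $t_1,\dots,t_n$. Let $G=\sum_AG_A$ be the corresponding orthogonal Hoeffding decomposition. The $A$-component of $\mathbf L_S\mathbf 1_{\mathcal E_S}$ vanishes unless $A\subset S$.

Let $A\subset S$ with $1\le|A|\le k$. The conditional mean of $\mathbf L_S\mathbf 1_{\mathcal E_S}$, given the labels and the columns in $A$, is at most $\mathbf L_A\mathbf 1\{\mathbf L_A\le s^{2|A|/\iota}\}$. Its $A$-component therefore has squared norm at most $s^{2|A|/\iota}$. Since $\mathbb P(A\subset S)\le(s/d)^{|A|}$,
$$\sum_{1\le|A|\le k}\|G_A\|^2_{L^2}\le\sum_{j\ge1}\big(s^{2+2/\iota}/d\big)^j=O(1/s).$$
Finally, $G_\emptyset$ lies in $[0,1]$ and has mean $1-O(1/s)$, so its variance is $O(1/s)$. The function $F$ has no components with $|A|>k$. The Cauchy–Schwarz inequality proves part 2.

*Step 6: conditionally centered noise.* Let $q=r=2$. Then $B=1$ and $\Gamma=1+2\gamma\le2$. Replace the blank samples by an equal mixture of two kinds, each with $y=0$ and with its own label $t$.

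- First kind: $X=x$ is uniform among the sign vectors that sum to zero on $S$.
- Second kind: $x=\sqrt sX$ and $X=\zeta b$, with $b$ drawn as before off $S$. With probability $p_0$, $b_S$ is drawn as in a noisy sample. Otherwise it has the four entries $1,1,-1,-1$ at uniformly random positions.

Choose $p_0\in[2/3,1]$ with $p_0+4(1-p_0)=2m/(m+1)$. Then (7) holds for $X$ in the second kind. Under $Q$, the two kinds have independent sign coordinates and independent $\nu$ coordinates, respectively. Set $e_0=p_0/2$, so that (8) still holds.

The residual is nonzero only when $b_S$ has a single nonzero entry. Within this class of samples,
$$\varepsilon=\langle u,x\rangle\,(Y\mathbf 1\{y\ne0\}-\rho),$$
where $\langle u,x\rangle=\pm1$ and the indicator is independent of $x$. By (8), the second factor has mean zero. Its variance is $O(\rho^2Y^2)=O(1)$. This proves the two conditional bounds. Both new kinds have bounded covariance, so (a), (b) and (d) follow.

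For (c), write $v=\langle u,v\rangle u+v_\perp$. In the first kind, $\mathbb E\langle v,x\rangle^2\ge\|v_\perp\|^2$. Generating $x_S$ from a random pairing of $S$ with opposite signs shows that $\mathbb E\langle v,x\rangle^4\le12\|v_\perp\|^4$. The Paley–Zygmund inequality thus handles the case $\|v_\perp\|\ge|\langle u,v\rangle|/4$.

In the other case, let $J$ be uniform on $S$. Chebyshev's inequality gives $|\sqrt s\,v_J|\ge|\langle u,v\rangle|/2$ with probability at least $3/4$. The independent symmetric coordinates off $S$ preserve this lower bound with probability at least $1/2$. So the second kind gives (c).

It remains to check (9) for the two new kinds. For the second kind, any $i$ given coordinates of $S$ are all nonzero with probability at most $(4/s)^i$. The argument of Step 3 then bounds the contribution by
$$O\big(s^{8\iota}(s^{-2}+s^{-1}a^{-2})\big)=O(s^{8\iota-\Gamma}).$$

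For the first kind, a product of an odd number of distinct coordinates in $S$ has mean zero. A product of $2i$ of them has mean of absolute value $\prod_{l\le i}(2l-1)/(s-2l+1)$. By Jensen's inequality and Parseval's identity,
$$\mathbb E_{P_S}L_A^\iota\le\mathbb E_QL_A^2\le1+\sum_{i\ge1}(2k/s)^{2i}=1+O(s^{2\iota-\Gamma}).$$
Hence (9) holds, and Steps 4 and 5 apply unchanged. ∎
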